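# On the Optimal Order of Convergence at Regular Singular Solutions of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Yuan [6] proved that the Levenberg-Marquardt method converges quadratically under a local error bound, with one evaluation of the function and its Jacobian per iteration. This paper determines what the same information can achieve at the simplest solutions where that bound fails. We assume a Lipschitz second derivative, a solution manifold on which the Jacobian has constant rank $r$, a square-root error bound and a second-order regularity condition. Let $\kappa\ge1$ be the nullity of the Jacobian minus the dimension of the manifold. We give a method whose local Q-order $\rho_\kappa$ solves $\rho^2=2+\rho^{1-\kappa}$, so that $\rho_1=\sqrt3$ and $\rho_2=(1+\sqrt5)/2$. For $\kappa=1,2$ we show that no deterministic method, whatever its memory, has order above $\rho_\kappa+20\rho_\kappa^{-r}$ on all such systems. For $\kappa=1$ this holds even for analytic systems. Hence $\sqrt3$ and the golden ratio are the optimal dimension-independent orders in these two cases.

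*AMS Subject Classifications:* 65H10, 65K05, 65Y20.

*Keywords:* Nonlinear equations, singular solutions, local error bound, optimal order of convergence.

## 1. Introduction

This paper is concerned with the system

$$F(x)=0, \tag{1.1}$$

where $F$ maps a domain in $R^n$ into $R^m$. We write $J=F'$ for the Jacobian, $X^*$ for the solution set and $\|\cdot\|$ for the 2-norm.

The Levenberg-Marquardt method evaluates $F_k=F(x_k)$ and $J_k=J(x_k)$ and takes the step

$$d_k=-(J_k^TJ_k+\mu_kI)^{-1}J_k^TF_k. \tag{1.2}$$

Yamashita and Fukushima [18] found that its fast convergence does not need a nonsingular Jacobian. It is enough that the local error bound

$$\|F(x)\|\ge c\,\mathrm{dist}(x,X^*) \tag{1.3}$$

holds. Under (1.3), Fan and Yuan [6] proved that the iterates converge quadratically to a solution when $\mu_k=\|F_k\|^\delta$ and $\delta\in[1,2]$.

However, (1.3) fails at every isolated solution where $J$ has a nontrivial null space. In particular it fails for the Powell singular function [1], the first test problem in [6]. The other tests there have solutions of rank $n-1$ and $n-2$. So the question behind [6] remains: can one evaluation of $F$ and $J$ per iteration give quadratic convergence at such solutions, and if not, what is the best order?

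**Definition 1.1:** *A method is any deterministic rule that chooses $x_{k+1}$ in the domain of $F$ from the starting point $x_1$ and the data $F(x_j),J(x_j)$, $j\le k$. It has order $\rho>1$ on a class of pairs $(F,x^*)$ if, for every pair in the class and every starting point sufficiently close to $x^*$, there are $C,c>0$ such that*

$$\mathrm{dist}(x_k,X^*)\le C\exp(-c\rho^k)\quad\text{for all }k.$$

At regular singular solutions Newton's method typically converges linearly with ratio $1/2$, see [8]. Superlinear methods with at least two Jacobians per iteration were given in [5], [10]. For rank $n-1$, Feng, Frank and Schnabel [7] proved two-step and three-step order $3/2$ for versions of the tensor method [13]. The recent homotopy endgame [9] is superlinear at isolated analytic roots of rank $n-1$ and any multiplicity. Bordering and deflation restore quadratic convergence but use second derivatives [8], [11]. Replacing these by differences of Jacobians makes a quadratic step cost at least two evaluations, which guarantees at most the order $\sqrt2$ per evaluation. Limits on the attainable order are classical for nonsingular roots [2], [17], and recent results for methods without memory are in [3], [4]. We know of no published sharp limit for singular systems.

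Let $r$ be the rank of $J(x^*)$. When $X^*$ is a manifold near $x^*$, we call

$$\kappa=n-r-\dim X^*$$

the *defect* of $x^*$. For an isolated solution it is the usual rank deficiency. Under Assumption 2.1 below, (1.3) holds exactly when $\kappa=0$. For $\kappa\ge1$, let $\rho_\kappa\in(\sqrt2,2)$ be the root of

$$\rho^2=2+\rho^{1-\kappa}. \tag{1.4}$$

We prove the following bounds on the best order for the systems that satisfy Assumption 2.1 with given $r\ge1$ and $\kappa$.

| Defect | Smoothness of $F$ | Attained | Cannot be exceeded |
|---|---|---|---|
| $\kappa=1$ | $F''$ Lipschitz, or analytic | $\rho_1=\sqrt3$ | $\sqrt3+20\cdot3^{-r/2}$ |
| $\kappa=2$ | $F''$ Lipschitz | $\rho_2=(1+\sqrt5)/2$ | $\rho_2+20\rho_2^{-r}$ |
| $\kappa\ge3$ | $F''$ Lipschitz | $\rho_\kappa$ | $\rho_2+20\rho_2^{-r}$ |
| $\kappa\ge2$ | analytic | $\rho_\kappa$ | $\sqrt3+20\cdot3^{-r/2}$ |

In particular, for $r\ge8$ and $\kappa\ge1$ no method converges quadratically on the class.

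Section 2 presents the method and proves its order. In Sect. 3 we construct perturbations of $F$ that earlier evaluations cannot detect. In Sect. 4 they are used to prove the last column of the table.

## 2. Local Convergence of a Method of Order $\rho_\kappa$

Let $N=\ker J(x^*)$, and let $P$ be the orthogonal projector onto $\ker J(x^*)^T$. Put $Q[v,w]=PF''(x^*)[v,w]$ for $v,w\in N$.

**Assumption 2.1:** *On some neighborhood of $x^*\in X^*$:*

*(a) $F$ is twice differentiable and $F''$ is Lipschitz continuous;*

*(b) $X^*$ is a $C^1$ submanifold, possibly a single point, and $J$ has rank $r$ on it;*

*(c) $\|F(x)\|\ge c_1\,\mathrm{dist}(x,X^*)^2$ for some $c_1>0$.*

*Moreover, (d) the linear map $Q[v,\cdot]$ has rank $\kappa$ for some $v\in N$.*

For an isolated solution of a square system, (d) is the usual condition for a regular singularity of first order [8], [11]. If $\kappa=0$, the null spaces of $J$ along $X^*$ are its tangent spaces, so (1.3) holds and [6] applies. If $\kappa\ge1$, then (1.3) fails along any direction in $N$ that is normal to $X^*$. We assume $\kappa\ge1$ from now on, and write $\rho=\rho_\kappa$ in this section.

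The method combines several known ideas. The variables are split by a singular value decomposition (SVD), as in the analysis of [6]. The singular part is treated by Schröder's doubled Newton step [14]. Second derivatives are estimated from earlier iterates, in the spirit of [13]. Finally, each iterate is deliberately kept away from the solution, as in [10]. Here we do this by a prescribed offset $t_kv_k$, which makes the earlier iterates accurate probes of the null space.

**Algorithm 2.1:**

*Step 1 (coordinates).* Given $x^s$ with $F(x^s)\ne0$, set $t=\|F(x^s)\|^{1/4}$. Compute the SVD $J(x^s)=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$, where $(U_1,U_2)$ and $(V_1,V_2)$ are orthogonal and $\Sigma_1$ holds the singular values larger than $t$. With the unit vectors $e_i$, define a bilinear map by

$$\hat Q[e_i,w]=t^{-1}U_2^T\big(J(x^s+tV_2e_i)-J(x^s)\big)V_2w.$$

Let $\kappa$ be the number of singular values of $w\mapsto\hat Q[\cdot,w]$ that exceed $\sqrt t$. Choose $W=(w_1,\dots,w_\kappa)$ with orthonormal columns so that $\min_i\sigma_{\min}(\hat Q[w_i,W\cdot])$ is at least half of its largest possible value. From now on, $x=(y,z)$ stands for the point $x^s+V_1y+V_2Wz$, and $F=(f,g)$ with $f=U_1^TF$, $g=U_2^TF$. Derivatives are taken with respect to $(y,z)$.

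*Step 2 (first points).* For $j\ge0$ let $t_j=t^{\rho^{j-\kappa}}$ and $v_j=e_{1+(j\bmod\kappa)}\in R^\kappa$. Set $x_j=(0,t_jv_j)$ for $0\le j\le\kappa$, and $k:=\kappa$.

*Step 3.* For $\xi=\sum_{j=1}^\kappa\alpha_j(z_{k-j}-z_k)\in R^\kappa$ define

$$S\xi=\sum_{j=1}^\kappa\alpha_j(x_{k-j}-x_k),\qquad M(\xi)=\sum_{j=1}^\kappa\alpha_j(J_{k-j}-J_k).$$

Let $M_f(\xi)$ consist of the rows of $M(\xi)$ that belong to $f$. With all functions evaluated at $x_k$, put

$$\nu=(-f_y^{-1}f,\,0),\quad T\xi=(-f_y^{-1}f_z\xi,\,\xi),\quad \Lambda=(-g_yf_y^{-1},\ I),\quad D\xi=\Lambda\big(J_kT\xi+M(\xi)\nu\big).$$

With the pseudo-inverse $D^+$, compute

$$\xi_k=-2D^+\Lambda F_k+t_{k+1}v_{k+1},\qquad d=\nu+T\xi_k, \tag{2.1}$$

$$x_{k+1}=x_k+d-\big(f_y^{-1}M_f(\xi_k)(d-\tfrac12S\xi_k),\ 0\big). \tag{2.2}$$

*Step 4.* Set $k:=k+1$ and return to Step 3.

After Step 1, $F$ and $J$ are evaluated only at the points $x_j$. In this section the constants in $O(\cdot)$ depend only on $F$ and $x^*$.

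**Lemma 2.1:** *Let Assumption 2.1 hold and let $x^s$ be sufficiently close to $x^*$. Then Step 1 finds the correct $r$ and $\kappa$, and $(f,g)=0$ has a solution $\hat x=(\hat y,\hat z)=O(t^2)$. On a ball of fixed radius, $f=0$ defines a function $y=\gamma(z)$. The function $\varphi(z)=g(\gamma(z),z)$ satisfies*

$$\varphi(\hat z)=0,\qquad\varphi'(\hat z)=0,\qquad\sigma_{\min}(\varphi''(\hat z)[e_i,\cdot])\ge c_2\quad(1\le i\le\kappa), \tag{2.3}$$

*where $c_2>0$ does not depend on $x^s$.*

*Proof:* Let $\bar x$ be a solution nearest to $x^s$. By (c), $x^s-\bar x=O(t^2)$. The matrix $J(\bar x)$ has rank $r$, and its $r$-th singular value is bounded away from zero. By the perturbation theory of the SVD [16], $\Sigma_1$ has order $r$, and $V_2$, $U_2$ are within $O(t^2)$ of orthonormal bases of $\ker J(\bar x)$, $\ker J(\bar x)^T$. In these bases $\hat Q=\bar Q+O(t)$, where $\bar Q$ is defined at $\bar x$ as $Q$ is at $x^*$.

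The tangent space $\mathcal T$ of $X^*$ at $\bar x$ lies in $\ker J(\bar x)$. By (b), every null vector of $J(\bar x)$ extends to a $C^1$ field $v(\tau)$ of null vectors along any $C^1$ curve $x(\tau)$ in $X^*$ through $\bar x$. Differentiating $J(x(\tau))v(\tau)=0$ gives $\bar Q[w,\cdot]=0$ for $w\in\mathcal T$. So $\bar Q$ is determined by its restriction to the $\kappa$-dimensional space $\mathcal E=\ker J(\bar x)\cap\mathcal T^\perp$.

When $\bar x=x^*$, (d) shows that $\bar Q[v,\cdot]$ is injective on $\mathcal E$ for all $v\in\mathcal E$ outside a proper algebraic subset. Hence $\mathcal E$ has an orthonormal basis of such vectors. By continuity the same holds, with uniform bounds, for $\bar x$ near $x^*$. Therefore $\kappa$ is found correctly, and the numbers $\sigma_{\min}(\hat Q[w_i,W\cdot])$ are bounded away from zero.

Since $\bar Q$ vanishes on $\mathcal T$, the angle between $\mathcal T$ and the range of $V_2W$ is bounded away from zero too. Thus the affine space of Step 1, whose dimension is $n-\dim X^*$, is uniformly transversal to $\mathcal T$. It passes within $O(t^2)$ of $\bar x$, so by the inverse function theorem it meets $X^*$ at a point $\hat x=O(t^2)$.

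At the origin we have $f_y=\Sigma_1$, $f_z=0$ and $g_y=0$. The implicit function theorem gives $\gamma$ and $\varphi$, with uniformly bounded and Lipschitz second derivatives. The matrix $\varphi'$ is the Schur complement $g_z-g_yf_y^{-1}f_z$, which vanishes at $\hat x$ because the rank there is $r$. Finally, $g_y$ and $\gamma'$ are $O(t^2)$ at $\hat x$, so $\varphi''(\hat z)=\hat Q[W\cdot,W\cdot]+O(t)$. □

Put $a=\rho/(\rho+2)<1/2$. By (1.4), $a\rho^{-\kappa}=(\rho^2-2)/(\rho+2)$, and hence

$$1+a+a\rho^{-\kappa}=\rho,\qquad2+2a\rho^{-\kappa}=\rho(1+a). \tag{2.4}$$

Let $\theta_j=c\,t_j^a$, where $c\in(0,1]$ will be chosen later. If $t$ is small enough, depending on $c$, then $t_j\le\theta_j^2$ for all $j$. We shall prove that

$$\|z_j-\hat z-t_jv_j\|\le\beta t_j,\qquad\|y_j-\gamma(z_j)\|\le\theta_jt_j. \tag{2.5}$$

**Lemma 2.2:** *Under Assumption 2.1, there are $\beta\in(0,1/2)$ and $c_3>0$, independent of $c$ and $k$, with the following property. If $x^s$ is sufficiently close to $x^*$, depending on $c$, and (2.5) holds for $k-\kappa\le j\le k$, then Step 3 is well defined and*

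$$\|z_{k+1}-\hat z-t_{k+1}v_{k+1}\|\le c_3(t_k^2+\theta_k\theta_{k-\kappa}t_k), \tag{2.6}$$

$$\|y_{k+1}-\gamma(z_{k+1})\|\le c_3\theta_{k-\kappa}^2t_k^2. \tag{2.7}$$

*Proof:* Write $\bar\theta=\theta_{k-\kappa}$, $\eta=\theta_kt_k$ and $H=F''(x_k)$. If $\beta$ and $t$ are small, the vectors $(z_{k-j}-z_k)/t_{k-j}$, $1\le j\le\kappa$, are close to the orthonormal basis $v_{k-1},\dots,v_{k-\kappa}$. So the $\alpha_j$ are well defined, and $\sum_j|\alpha_j|t_{k-j}=O(\|\xi\|)$. By Taylor's formula and (2.5),

$$J_{k-j}-J_k=H[x_{k-j}-x_k,\cdot]+O(t_{k-j}^2),$$

$$y_{k-j}-y_k=\gamma'(z_k)(z_{k-j}-z_k)+O(\bar\theta t_{k-j}).$$

Also $-f_y^{-1}f_z=\gamma'(z_k)+O(\eta)$ at $x_k$. It follows that

$$M(\xi)=H[S\xi,\cdot]+O(\bar\theta^2\|\xi\|),\qquad S\xi=T\xi+O(\bar\theta\|\xi\|). \tag{2.8}$$

Let $x'=(\gamma(z_k),z_k)$. Since $\nu$ is the Newton step for $f(\cdot,z_k)=0$, we have $\nu=O(\eta)$ and $x'-x_k=\nu+O(\eta^2)$. Hence

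$$\Lambda F_k=\varphi(z_k)+O(\eta^2),\qquad J(x')=J_k+H[\nu,\cdot]+O(\eta^2).$$

The Schur complement is a smooth function of the matrix. At $J_k$ its value is $\Lambda J_kT$ and its derivative is $X\mapsto\Lambda XT$. At $J(x')$ its value is $\varphi'(z_k)$. Using the symmetry of $H$ and (2.8), we obtain

$$\varphi'(z_k)\xi=\Lambda(J_kT\xi+H[T\xi,\nu])+O(\eta^2\|\xi\|)=D\xi+O(\bar\theta\eta\|\xi\|).$$

Put $e=z_k-\hat z$. By (2.3),

$$\varphi'(z_k)=\varphi''(\hat z)[e,\cdot]+O(t_k^2),\qquad2\varphi(z_k)=\varphi''(\hat z)[e,e]+O(t_k^3).$$

Thus $\sigma_{\min}(D)\ge c_2t_k/2$ for small $\beta$ and $t$, and $De-2\Lambda F_k=O(t_k^3+\bar\theta\eta t_k)$. By (2.1), the vector on the left of (2.6) equals $D^+(De-2\Lambda F_k)$. This proves (2.6).

In particular $\xi_k$ and $d$ are $O(t_k)$. By (2.8), $w=d-S\xi_k$ is $O(\bar\theta t_k)$, and

$$\tfrac12H[d,d]=H[S\xi_k,d-\tfrac12S\xi_k]+\tfrac12H[w,w]=M(\xi_k)(d-\tfrac12S\xi_k)+O(\bar\theta^2t_k^2).$$

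Since $f(x_k)+f'(x_k)d=0$, this gives

$$f(x_k+d)=M_f(\xi_k)(d-\tfrac12S\xi_k)+O(\bar\theta^2t_k^2).$$

The last term of (2.2) has size $O(t_k^2)$ and cancels the first term on the right up to $O(t_k^3)$. So $f(x_{k+1})=O(\bar\theta^2t_k^2)$, which implies (2.7). □

**Theorem 2.1:** *Let Assumption 2.1 hold with $\kappa\ge1$. If $x^s\notin X^*$ is sufficiently close to $x^*$, then Algorithm 2.1 is well defined, $\{x_k\}$ converges to a solution $\hat x$ of (1.1), and*

$$\|x_{k+1}-\hat x\|=O(\|x_k-\hat x\|^{\rho_\kappa}).$$

*Proof:* Fix $c$ so that $c_3c^2\le\beta/2$ and $c_3c\le1$. For $j\le\kappa$, (2.5) holds when $t$ is small, because $\hat z=O(t^2)$ and $f(0,t_jv_j)=O(t_j^2)$. By (2.4),

$$\theta_k\theta_{k-\kappa}t_k=c^2t_{k+1},\qquad\theta_{k-\kappa}^2t_k^2=c\,\theta_{k+1}t_{k+1}.$$

Since $\rho<2$, we also have $c_3t_k^2\le\beta t_{k+1}/2$ for small $t$. So Lemma 2.2 gives (2.5) for all $j$ by induction. Hence $t_k/2\le\|x_k-\hat x\|=O(t_k)$, and the result follows from $t_{k+1}=t_k^\rho$. □

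## 3. Perturbations That a Method Cannot Detect

We use a resisting oracle [2], [12]. After each new point is chosen, the system is changed without altering the earlier data. The difficulty here is that the solution must stay singular. To control this, we follow the values and null-space derivatives, at the current solution, of all functions that vanish at the earlier points.

Let $B$ be the closed unit ball of $R^n$, and let $\Omega$ be the open ball of radius $R\in[2,3]$ about the origin. We treat two settings together.

**(A)** $\Omega\subset C^n$. Functions are holomorphic, and real at real points. The norms $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal F}$ both equal a large fixed multiple of the supremum norm.

**(S)** $\Omega\subset R^n$. The norm $\|\ell\|_{\mathcal L}$ is the largest of $\sup|\ell|$, $\sup\|\nabla\ell\|$ and the Lipschitz constant of $\nabla\ell$. The norm $\|\cdot\|_{\mathcal F}$ is defined likewise with one more derivative.

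Fix a map $F^0$ of finite $\mathcal F$-norm for $R=3$, with $F^0(0)=0$. Let its Jacobian at $0$ have rank $r\ge1$ and nullity $\kappa=n-r\ge1$. We write $X\lesssim Y$ for $X\le CY$ with $C$ depending only on $F^0$, and $X\asymp Y$ if also $Y\lesssim X$. The number $\varepsilon>0$ is always sufficiently small. Both settings have the following properties.

**(P1)** If $\|\ell\|_{\mathcal L}\le1$, then $|\ell|$, $\|\nabla\ell\|$ and the Lipschitz constant of $\nabla\ell$ are at most 1 on $\frac32B$. These functions form a compact set in $C^1(\frac32B)$. Moreover $\|\ell\ell'\|_{\mathcal L}\lesssim\|\ell\|_{\mathcal L}\|\ell'\|_{\mathcal L}$ for all $\ell,\ell'$.

**(P2)** Let $\ell,\ell'$ vanish on a finite set $Z\subset B$, and let $q\in B$. There is a function $G$ with $\|G\|_{\mathcal F}\lesssim\|\ell\|_{\mathcal L}\|\ell'\|_{\mathcal L}$ that has the same values and gradients as $\ell\ell'$ on $Z\cup\{q\}$.

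**(P3)** Let $\|\Phi-\mathrm{id}\|_{\mathcal F}\lesssim\varepsilon$. After $R$ is decreased by $O(\varepsilon)$, we have $\|\ell\circ\Phi\|_{\mathcal L}\le2\|\ell\|_{\mathcal L}$, $\|F\circ\Phi\|_{\mathcal F}\le(1+O(\varepsilon))\|F\|_{\mathcal F}$ and $\|F\circ\Phi-F\|_{C^2(B)}\lesssim\varepsilon\|F\|_{\mathcal F}$.

Properties (P1) and (P3) follow from Cauchy's estimates, the product and chain rules, and the theorems of Montel and Arzelà-Ascoli. In (A), property (P2) holds with $G=\ell\ell'$.

For (P2) in (S) we use Whitney's extension theorem [15, Chap. VI]. Suppose that polynomials $P_a$ of degree at most two, indexed by the points of a closed set, satisfy

$$|\partial^\alpha P_a(a)|\le L,\qquad|\partial^\alpha(P_a-P_b)(a)|\le L\|a-b\|^{3-|\alpha|}\qquad(|\alpha|\le2).$$

Then they are the Taylor polynomials of a function $G$ with $\|G\|_{\mathcal F}\le C(n)L$. Let $\ell,\ell'$ have norm one, let $\ell_a,\ell'_a$ be their linear Taylor polynomials at $a$, and take $P_a=\ell_a\ell'_a$ for $a\in Z\cup\{q\}$. Then

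$$P_a-P_b=(\ell_a-\ell_b)\ell'_a+\ell_b(\ell'_a-\ell'_b).$$

At $a$, the two differences have values $O(\|a-b\|^2)$ and gradients $O(\|a-b\|)$. The other two factors have bounded gradients. Their values are $O(\|a-b\|)$ for $a\ne b$, because $a$ or $b$ lies in $Z$. So the theorem applies with $L\lesssim1$.

A *state* consists of a map $F$, a list $Z=\{x_1,\dots,x_k\}\subset B$ and a point $p\notin Z$, such that $F(p)=0$ and $N=\ker J(p)$ has dimension $\kappa$. In all our states $\|F\|_{\mathcal F}\lesssim1$, while $p$ and $\|F-F^0\|_{C^2(B)}$ are small. Define

$$I(Z)=\{\ell:\ \|\ell\|_{\mathcal L}\le1,\ \ell=0\text{ on }Z\},\qquad j\ell=(\ell(p),P_N\nabla\ell(p))\in R\times N,$$

where $P_N$ is the orthogonal projector onto $N$. We call $j\ell$ the *jet* of $\ell$. The set $K=\{j\ell:\ell\in I(Z)\}$ is compact, convex and symmetric. We measure it by the following numbers:

- $A$ and $b$ are the maxima of $\alpha$ and of $\|w\|$ over $(\alpha,w)\in K$;
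- $\theta$ and $\bar\theta$ are the inradius and the circumradius of $\{w\in N:(0,w)\in K\}$;
- $\eta$ is the inradius of $K$;
- $\Delta$ is the largest absolute value of a determinant of $\kappa+1$ vectors from $K$.

Throughout, $\ell_1\in I(Z)$ denotes a function with $\ell_1(p)=A$. We have

$$\eta\le A\le\min\{1,\mathrm{dist}(p,Z)\},\qquad A\lesssim\theta\le\bar\theta\le b\le1,\qquad\Delta\lesssim A\theta\bar\theta^{\kappa-1}. \tag{3.1}$$

Indeed, the product of $\ell_1$ and $v^T(\cdot-p)$ has jet $(0,Av)$ for $v\in N$, so $A\lesssim\theta$. To bound $\Delta$, use the vector whose first coordinate is largest in modulus to eliminate the first coordinates of the others. The results lie in $2K$. In an orthonormal basis of $N$ that contains a direction of least width, their entries are at most $2\theta$ in one row and $2\bar\theta$ in the others.

For $\kappa=1$ we also have

$$\Delta\asymp A\theta\asymp\eta b. \tag{3.2}$$

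Here $\Delta\ge A\theta$ and $\Delta\ge\eta b$ are immediate. The bound $\Delta\lesssim\eta b$ holds because $K$ lies in a strip of half-width $\eta$ and in a disc of radius $A+b\lesssim b$.

The first lemma shows how far the singular solution can be moved.

**Lemma 3.1:** *Let $s\in N$, $\|s\|\le\varepsilon A\theta$ and $p'=p+s$. There is a map $\tilde F$ with $\|\tilde F-F\|_{\mathcal F}\lesssim\varepsilon$ and the same values and Jacobians on $Z$ as $F$, such that $\tilde F(p')=0$ and $\ker\tilde F'(p')=N$. The set $K'$ of the new state satisfies $\frac12K\subset K'\subset2K$.*

*Proof:* Subtracting a multiple of $j\ell_1$ shows that

$$(\alpha,w)\in\Big(\frac{2|\alpha|}{A\theta}+\frac{\|w\|}{\theta}\Big)K\qquad\text{for all }(\alpha,w)\in R\times N. \tag{3.3}$$

For $\ell\in I(Z)$, both parts of the jet change by at most $\|s\|$ when $p$ is replaced by $p'$. By (3.3), the change lies in $3\varepsilon K$. Comparing support functions gives the two inclusions.

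Each component of $F$ satisfies $F_i(p')=O(\|s\|^2)$ and $P_N\nabla F_i(p')=O(\|s\|)$. Also $\ell_1(p')\ge A/2$. Put

$$\alpha_i=-\frac{F_i(p')}{\ell_1(p')},\qquad w_i=-\frac{P_N\nabla F_i(p')+\alpha_iP_N\nabla\ell_1(p')}{\ell_1(p')}.$$

Then $|\alpha_i|\lesssim\|s\|^2/A$ and $\|w_i\|\lesssim\|s\|/A$. By (3.3) and $K\subset2K'$, there is a function $L_i$ that vanishes on $Z$, has jet $(\alpha_i,w_i)$ at $p'$, and satisfies $\|L_i\|_{\mathcal L}\lesssim\varepsilon$.

Apply (P2) to $\ell_1L_i$ with $q=p'$, and add the resulting function to $F_i$. The data on $Z$ are unchanged, and the jet of the sum at $p'$ is zero. So the new null space contains $N$. It equals $N$ because the rank is at least $r$ near $F^0$. □

For a further point $x$, let $K_x$ be the set $K$ formed with $Z\cup\{x\}$, and let $A_x,b_x,\theta_x,\eta_x,\Delta_x$ be its measures.

**Lemma 3.2:** *Given $x\in B$, the vector $s$ in Lemma 3.1 can be chosen so that in the new state*

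$$A_x\gtrsim\varepsilon A\theta\bar\theta,\qquad\text{and}\qquad A_x\gtrsim\varepsilon A\theta b_x\quad\text{if }\kappa=1. \tag{3.4}$$

*Proof:* By Lemma 3.1, we may use the old values of $A,\theta,\bar\theta$. Let $h=\varepsilon A\theta$, and choose $s\in N$ with $\|s\|\le h$ to maximize $A_x$.

Take $\ell_2\in I(Z)$ with jet $(0,\bar\theta v)$ at $p$, where $\|v\|=1$. Some combination $\ell=\alpha_1\ell_1+\alpha_2\ell_2$ with $|\alpha_1|+|\alpha_2|=1$ vanishes at $x$. If $|\ell(p)|=|\alpha_1|A\ge h\bar\theta/16$, the first bound holds. Otherwise $|\alpha_1|<1/16$, and

$$|\ell(p+hv)|\ge\tfrac{15}{16}\big(h\bar\theta-\tfrac12h^2\big)-2|\alpha_1|A\ge\tfrac14h\bar\theta,$$

so it holds again.

Now let $\kappa=1$. One of the points $p+s\pm hv$ lies in the interval over which we maximized. Taylor's formula for a function that attains $b_x$ gives $hb_x\le2A_x+h^2/2$. The first bound shows that $h^2\lesssim A_x$. □

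Put $E(x)=\max\{\ell(x):\ell\in I(Z)\}$, and let $\ell_x$ attain this maximum. For $0<\lambda\le1$, we call $x$ *$\lambda$-free* if there is a $\psi\in I(Z)$ with

$$j\psi=0,\qquad|\psi(x)|\ge\lambda E(x).$$

Multiplying $\ell_x$ by the polynomial $(\cdot-p)^T(\cdot-p)$, or by $u^T(\cdot-p)$ with $u\perp N$, shows that we can always take

$$\lambda\gtrsim\max\{\|x-p\|^2,\ \|(I-P_N)(x-p)\|\}. \tag{3.5}$$

**Lemma 3.3:** *If $x$ is $\lambda$-free, then $K_x\supset\frac\lambda2K$ and $\Delta_x\gtrsim\lambda\Delta$.*

*Proof:* We may assume $E(x)>0$. For $\ell\in I(Z)$, the function

$$\ell-\frac{\ell(x)}{\psi(x)}\psi \tag{3.6}$$

vanishes at $x$, has the jet of $\ell$, and has norm at most $2/\lambda$. This gives the inclusion.

Next take $\kappa+1$ functions whose jets attain $\Delta$, and select one with the largest modulus at $x$. Subtract multiples of it from the others so that they vanish at $x$. Their norms are then at most 2. Apply (3.6) to the selected function only. The determinant is unchanged, so $\Delta_x\ge2^{-\kappa-1}\lambda\Delta$. □

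The finite dimension enters through the numbers

$$\omega=\prod_{1\le i\le k-r+1}\big(c_0\|x_i-p\|\big),\qquad\zeta=\varepsilon\omega^2, \tag{3.7}$$

where $c_0\le1/2$ is a small constant and an empty product is 1. We call a point $q$ *ordinary* if

$$\eta_q\gtrsim\zeta A\eta,\qquad\Delta_q\gtrsim\zeta A\Delta,\qquad A_q\gtrsim\zeta A\theta\bar\theta,\qquad\text{and}\quad A_q\gtrsim\zeta A\theta b_q\ \text{ if }\kappa=1. \tag{3.8}$$

By Lemma 3.3, a point that satisfies (3.4) is ordinary whenever it is $\lambda$-free with $\lambda\gtrsim\zeta A$.

**Lemma 3.4:** *Let $x\in B$ satisfy (3.4) and $E(x)\ge A/2$. There is a map $\Phi$ with $\|\Phi-\mathrm{id}\|_{\mathcal F}\lesssim\varepsilon$, and with $\Phi=\mathrm{id}$ and $\Phi'=I$ at the points of $Z$, such that $q=\Phi(x)$ is ordinary.*

*Proof:* Let $d$ be the least of 1 and the distances $\|x_i-p\|$ in (3.7). Then $d\ge\omega$ and $d\ge A$. If $\|x-p\|\ge d/4$, then (3.5) gives $\lambda\gtrsim\omega^2$, and we take $\Phi=\mathrm{id}$.

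Otherwise, choose a unit vector $u$ orthogonal to $N$ and to the at most $r-1$ vectors $x_i-p$ with $i>k-r+1$. Write $E=E(x)$. Let $q=x\pm\varepsilon AEu$, with the sign chosen so that $|u^T(q-p)|\ge\varepsilon AE$. Let $G$ be given by (P2) for $\ell_x^2$ on $Z\cup\{x\}$, and put

$$\Phi=\mathrm{id}\pm\frac{\varepsilon A}{E}\,Gu.$$

This map has the stated norm and behavior on $Z$, and $\Phi(x)=q$.

Consider

$$\psi=u^T(\cdot-p)\prod_{1\le i\le k-r+1}2c_0\frac{(p-x_i)^T(\cdot-x_i)}{\|p-x_i\|}.$$

It vanishes on $Z$ and has zero jet. By (P1), $\|\psi\|_{\mathcal L}\lesssim1$ uniformly in $k$ if $c_0$ is small. Since $\|q-p\|\le d/2$, we have $|\psi(q)|\ge\varepsilon\omega AE$. Also $E(q)\le2E$. So $q$ is $\lambda$-free with $\lambda\gtrsim\varepsilon\omega A$. Lemma 3.3 gives the first two bounds in (3.8), and also

$$\varepsilon A^2\lesssim A_q/\omega. \tag{3.9}$$

We have $\ell_x(q)\ge E/2$. So a function in $I(Z)$ that vanishes at one of $x,q$ can be made to vanish at the other by adding a multiple of $\ell_x$ with coefficient at most $2\varepsilon A$ in modulus. Hence

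$$A_x\le2A_q+2\varepsilon A^2,\qquad b_q\le2b_x+2\varepsilon A.$$

By (3.9), $A_x\lesssim A_q/\omega$, and (3.4) gives the third bound in (3.8). For $\kappa=1$ we obtain $\varepsilon A\theta b_q\lesssim A_x+\varepsilon A^2\lesssim A_q/\omega$, which gives the fourth. □

## 4. Upper Bounds on the Order of Convergence

It remains to treat the points with $E(x)<A/2$. Only here do the arguments for the two settings differ.

**Lemma 4.1:** *In setting (S), every $x\in B$ that satisfies (3.4) and $E(x)<A/2$ is ordinary.*

*Proof:* Since $\ell_1(x)<A/2$, the distance $\tau=\|x-p\|$ is at least $A/2$. Fix a smooth function $\chi$ with $\chi(0)=1$ and support in $\frac12B$, and put

$$\psi=\tau\,\chi\big((\cdot-x)/\tau\big)\,\ell_x.$$

On the support of $\psi$ we have $|\ell_x|\le A+3\tau/2\le4\tau$, so $\|\psi\|_{\mathcal L}\lesssim1$. The function $\psi$ vanishes on $Z$ and near $p$, and $\psi(x)=\tau E(x)$. Hence $x$ is $\lambda$-free with $\lambda\gtrsim A$. □

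Analytic functions cannot be cut off in this way, and a second alternative appears.

**Lemma 4.2:** *In setting (A) with $\kappa=1$, let $x\in B$ satisfy (3.4) and $E(x)<A/2$. Then $x$ is ordinary, or*

$$A_x\gtrsim\eta,\qquad\theta_x\gtrsim\eta,\qquad\eta_x\gtrsim A\eta. \tag{4.1}$$

*Proof:* Identify $N$ with $R$ by a unit vector $v$, and write $x-p=\tau v+w$ with $w\perp v$. If $\|w\|\ge A/8$ or $\|x-p\|^2\ge A/8$, then $x$ is ordinary by (3.5). Otherwise

$$A/2<|\ell_1(x)-\ell_1(p)|\le b|\tau|+\|w\|+\tfrac12\|x-p\|^2,$$

so $b|\tau|\ge A/4$. By (3.1) and (3.2),

$$|\tau|\gtrsim A,\qquad\theta|\tau|\gtrsim\eta. \tag{4.2}$$

Write $E=E(x)$. Let $E_0\le E$ be the maximum of $\ell(x)$ over the $\ell\in I(Z)$ with $\ell(p)=0$, and let $\ell_0$ attain it. Take $\ell_2,\ell_3\in I(Z)$ with jets $(0,\theta)$ and $(\eta,0)$.

Suppose first that $AE_0\le\frac12E\theta|\tau|$. The function

$$\psi=\ell_x\,v^T(\cdot-p)-\frac{\ell_x(p)}{\theta}\,\ell_2$$

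vanishes on $Z$ and has zero jet. Its norm is $O(1)$ because $|\ell_x(p)|\le A\lesssim\theta$. Moreover

$$|\psi(x)|\ge E|\tau|-AE_0/\theta\ge\tfrac12E|\tau|.$$

By (4.2), $x$ is $\lambda$-free with $\lambda\gtrsim A$, and so it is ordinary.

Suppose next that $AE_0>\frac12E\theta|\tau|$. The function $(E_0\ell_1-\ell_1(x)\ell_0)/(2E)$ lies in $I(Z\cup\{x\})$. Its value at $p$ exceeds $\theta|\tau|/4$, so $A_x\gtrsim\eta$. The products of $\ell_2$ and $\ell_3$ with $v^T(x-\cdot)$ vanish on $Z\cup\{x\}$, and their jets are

$$(0,\theta\tau)\qquad\text{and}\qquad(\eta\tau,-\eta).$$

By (4.2), the first gives $\theta_x\gtrsim\eta$. Adding a bounded multiple of the first to the second gives the jet $(\eta\tau,0)$. Therefore $\eta_x\gtrsim\eta\min\{1,|\tau|\}\gtrsim A\eta$. □

We now consider two cases and define a potential $\Psi$ for each:

$$\text{(A) with }\kappa=1:\qquad\rho=\sqrt3,\qquad\Psi(K)=\min\big\{A\theta^{\rho-1},\ \eta,\ (A\eta)^{1/\rho}\big\}; \tag{4.3}$$

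$$\text{(S) with }\kappa\ge2:\qquad\rho=\frac{1+\sqrt5}2,\qquad\Psi(K)=\Delta^{1/\rho}A^{1/\rho^2}. \tag{4.4}$$

In both cases $\Psi$ is monotone under inclusion, and $\Psi(K)\lesssim A$ by (3.1).

**Lemma 4.3:** *Suppose that $q$ is ordinary, or that we are in case (4.3) and $q$ satisfies (4.1). Then*

$$\Psi(K_q)\gtrsim\zeta^2\Psi(K)^\rho. \tag{4.5}$$

*Proof:* Write $\Psi=\Psi(K)$. In case (4.4), relations (3.1) and (3.8) give $A_q\gtrsim\zeta\Delta$. Since $1/\rho+1/\rho^2=1$,

$$\Psi(K_q)\gtrsim\zeta(A\Delta)^{1/\rho}\Delta^{1/\rho^2}=\zeta\Psi^\rho.$$

In case (4.3), first let $q$ be ordinary. By (3.8), and by (3.2) for $K$ and $K_q$,

$$A_q\gtrsim\zeta A\theta^2,\qquad A_q\theta_q\gtrsim\zeta A^2\theta,\qquad A_q\eta_q\asymp\frac{A_q}{b_q}\Delta_q\gtrsim\zeta^2A^3\theta^2.$$

Using $\rho^2=3$, $2\le3(\rho-1)$ and $\theta\le1$, we obtain

$$\begin{aligned}
A_q\theta_q^{\rho-1}&=A_q^{2-\rho}(A_q\theta_q)^{\rho-1}\gtrsim\zeta A^\rho\theta^{3-\rho}=\zeta(A\theta^{\rho-1})^\rho\ge\zeta\Psi^\rho,\\
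\eta_q&\gtrsim\zeta A\eta\ge\zeta\Psi^\rho,\\
A_q\eta_q&\gtrsim\zeta^2(A\theta^{\rho-1})^3\ge\zeta^2\Psi^3.
\end{aligned}$$

If instead (4.1) holds, then

$$A_q\theta_q^{\rho-1}\gtrsim\eta^\rho\ge\Psi^\rho,\qquad\eta_q\gtrsim A\eta\ge\Psi^\rho,\qquad A_q\eta_q\gtrsim A\eta^2\ge\eta^3\ge\Psi^3.$$

Each set of three bounds gives (4.5). □

**Theorem 4.1:** *Let $F^0$ be as in Sect. 3, in case (4.3) or (4.4), and put $\bar\rho=\rho+20\rho^{-r}$. Take any method for systems on $B$, any $x_1\in B$ and any sufficiently small $\varepsilon_0>0$. Then there are a map $F$ on $B$ and a point $x^*$ such that:*

*(a) $F$ is analytic in case (4.3), and $F''$ is Lipschitz continuous in case (4.4);*

*(b) $\|F-F^0\|_{C^2(B)}+\|x^*\|\lesssim\varepsilon_0$, $F(x^*)=0$ and $\mathrm{rank}\,J(x^*)=r$;*

*(c) for some $L>0$, the points that the method generates for $F$ satisfy*

$$\|x_k-x^*\|\ge\exp(-L\bar\rho^{\,k})\qquad\text{for all }k\ge1. \tag{4.6}$$

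*Proof:* Start from $F^0$, $p_0=0$, $Z=\emptyset$ and $R=3$. Suppose that the state $F^k$, $p_k$, $Z=\{x_1,\dots,x_k\}$ has been constructed, and denote its values of $A$ and $\Psi$ by $A_k$ and $\Psi_k$. Let $x=x_{k+1}$ be the point that the method chooses from the data of $F^k$ on $Z$. Put $\varepsilon=2^{-k}\varepsilon_0$.

First move the solution as in Lemma 3.2, obtaining $\tilde F$ and $p$. If $E(x)\ge A/2$, take $\Phi$ from Lemma 3.4. Otherwise take $\Phi=\mathrm{id}$. By Lemmas 3.4 and 4.1–4.3, the point $q=\Phi(x)$ satisfies (4.5). Set

$$F^{k+1}=\tilde F\circ\Phi,\qquad p_{k+1}=\Phi^{-1}(p).$$

The map $F^{k+1}$ has the same data on $Z$ as $F^k$. It vanishes at $p_{k+1}$, with null space $\Phi'(p_{k+1})^{-1}N$.

If $\ell\in I(Z\cup\{q\})$, then $\frac12\ell\circ\Phi\in I(Z\cup\{x\})$. Composition with $\Phi$ preserves the first part of a jet and transforms the second by a linear map close to an isometry. Together with Lemma 3.1 and (4.5), this gives

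$$\Psi_{k+1}\gtrsim\zeta^2\Psi_k^\rho. \tag{4.7}$$

The numbers $\varepsilon$ sum to $2\varepsilon_0$. So, by Lemma 3.1 and (P3), the radius $R$ stays above 2, the norms $\|F^k\|_{\mathcal F}$ stay bounded, and the construction never leaves the admissible states. Moreover $p_k\to x^*$ and $F^k\to F$ in $C^2(B)$, with the bounds in (b). The uniform bound on $\|F^k\|_{\mathcal F}$ gives (a). In the limit $F(x^*)=0$ and the rank is at most $r$. It is at least $r$ by closeness to $F^0$. The map $F$ has the same data as $F^k$ at $x_1,\dots,x_k$, so the method generates the points $x_k$ when applied to $F$.

Each of the two moves in a step displaces the solution by $O(\varepsilon\,\mathrm{dist}(p,Z))$. For the first move this follows from (3.1). For the second it holds because $\Phi-\mathrm{id}$ vanishes on $Z$. Hence every position $p$ of the solution from $p_i$ onward, including $x^*$, satisfies

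$$\|x_i-p\|\ge\tfrac12\|x_i-p_i\|\ge\tfrac12A_i. \tag{4.8}$$

Put $u_k=C_0-\log\Psi_k$, with $C_0$ so large that $u_k\ge-\log(A_k/2)>0$. By (3.7), (4.7) and (4.8),

$$u_{k+1}\le\rho u_k+4\sum_{1\le i\le k-r+1}u_i+C_1(k+1),$$

where $C_1$ may depend on $\varepsilon_0$. Both values of $\rho$ satisfy $4\rho^2/(\rho-1)<17$, and so

$$4\sum_{i\le k-r+1}\bar\rho^{\,i}\le\frac{4\rho^{2-r}}{\rho-1}\,\bar\rho^{\,k}\le17\rho^{-r}\bar\rho^{\,k}.$$

Choose $L\ge u_0$ with $3L\rho^{-r}\bar\rho^{\,k}\ge C_1(k+1)$ for all $k$. Induction gives $u_k\le L\bar\rho^{\,k}$, and (4.6) follows from (4.8). □

Definition 1.1 allows the neighborhood of convergence to depend on $F$. The last theorem takes this into account.

**Theorem 4.2:** *Let $r,\kappa\ge1$. Let $\rho^*(r,\kappa)$ be the supremum of the orders of all methods on the class of pairs $(F,x^*)$ that satisfy Assumption 2.1 with rank $r$ and defect $\kappa$. Let $\rho^*_{\rm an}(r,\kappa)$ be the same supremum for the analytic members of the class. Then*

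$$\rho_\kappa\le\rho^*(r,\kappa)\le\rho^*_{\rm an}(r,\kappa)\le\sqrt3+20\cdot3^{-r/2},$$

*and $\rho^*(r,\kappa)\le\rho_2+20\rho_2^{-r}$ for $\kappa\ge2$. In particular,*

$$\lim_{r\to\infty}\rho^*(r,1)=\lim_{r\to\infty}\rho^*_{\rm an}(r,1)=\sqrt3,\qquad\lim_{r\to\infty}\rho^*(r,2)=\frac{1+\sqrt5}2.$$

*The upper bounds already hold for square systems on $B$ with a unique solution.*

*Proof:* The lower bound is Theorem 2.1. For the upper bounds take

$$F^0(y,z)=(y,z_1^2,\dots,z_\kappa^2),\qquad y\in R^r.$$

We first check that a map $F=(f,g)$ with properties (a) and (b) of Theorem 4.1 belongs to the class. Let $x\in B$ and $e=(e_y,e_z)=x-x^*$, and form $\Lambda=(-g_yf_y^{-1},I)$ at $x^*$. Since $J(x^*)$ has rank $r$, we have $\Lambda J(x^*)=0$. Taylor's formula gives

$$f(x)=e_y+O(\varepsilon_0\|e\|),\qquad\Lambda F(x)=(e_{z,1}^2,\dots,e_{z,\kappa}^2)+O(\varepsilon_0\|e\|^2).$$

Use the first relation if $\|e_y\|\ge\|e\|/2$, and the second otherwise. This yields $\|F(x)\|\gtrsim\|e\|^2$ on $B$. So $x^*$ is the only solution, and Assumption 2.1(a)–(c) holds. Condition (d) holds for a null vector close to $(0;1,\dots,1)$.

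Now consider case (4.3) or (4.4), and fix a method. The proof of Theorem 4.1 allows $x_{k+1}$ to depend on everything constructed before it. We use this freedom to interleave countably many runs of the method. Each run starts at the point $p_k$ that is current when the run is first called. Every run is called infinitely often, and a call that begins after $k$ evaluations in total lasts for $k^2+1$ evaluations.

We obtain a single system $F$, and the starting points of the runs converge to its solution $x^*$. Suppose that one of the calls of a fixed run ends with the $i$-th point of that run. The total number of evaluations is then at most $i+\sqrt i$. By (4.6), the error of this run is at least $\exp(-L\bar\rho^{\,i+\sqrt i})$ for infinitely many $i$. So the method has no order above $\bar\rho$ on $(F,x^*)$.

For analytic systems with $\kappa\ge2$, apply case (4.3) to the variables $(y,z_1)$ and keep the equations $z_i^2=0$, $i\ge2$, unchanged. Start every run with $z_i=0$ for $i\ge2$. These equations carry no information about the others, so the same argument applies. □

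**Remark:** *The bounds also hold for methods that report approximations at which they do not evaluate $F$. It suffices to insert one evaluation at the reported point at the end of each call.*

For isolated solutions of rank $n-1$ and $n-2$ with $n=30$, a size used in the tests of [6], the upper and lower bounds of Theorem 4.2 on $\rho^*$ differ by less than $3\cdot10^{-6}$ and $3\cdot10^{-5}$, respectively. The Powell singular function becomes $(y_1,y_2,z_1^2,z_2^2)$ after a linear change of variables, so Theorem 2.1 applies to it with $\kappa=2$.

Finally, our results are local and asymptotic, and they assume exact arithmetic. We have not tested Algorithm 2.1 numerically. The exact dimension-independent order is not determined here for $\kappa\ge3$, nor for analytic systems with $\kappa\ge2$.
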